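\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[small]{caption}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\UW}{\textup{UW}}
\newcommand{\EW}{\textup{EW}}
\newcommand{\MUW}{\textup{MUW}}
\newcommand{\MEW}{\textup{MEW}}

\allowdisplaybreaks

\title{\bf Order-Optimal Heuristics for Envy Cycle Elimination\\ with Normalized Additive Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \emph{envy cycle elimination (ECE)} algorithm divides indivisible goods by repeatedly giving a good to an unenvied agent.
Celine and Suksompong recently studied how much welfare can be secured by a heuristic that selects the good and the agent.
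For $n$ agents with normalized additive utilities, their best heuristics lose a factor of $\Theta(n)$ in utilitarian welfare.
In the same model, we give a polynomial-time heuristic that loses a factor of at most $1+\sqrt{n+1}$, while every heuristic loses at least $\sqrt{n}/2$.
If each good is worth $o(1/\sqrt{n})$ to each agent, our heuristic also attains the leading constant~$1/2$.
We then answer their question of whether the utilitarian and egalitarian guarantees can be improved together: another polynomial-time heuristic loses a factor of at most $n+O(n^{3/4})$ in both objectives.
This is optimal up to lower-order terms, since a heuristic with a finite egalitarian loss must lose a factor of at least $n-1$ in each.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When indivisible goods are shared among agents, some envy may be unavoidable.
The standard remedy is to ask for \emph{envy-freeness up to one good (EF1)}, under which any envy disappears once a single good is taken out of the envied bundle.
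The \emph{envy cycle elimination (ECE)} algorithm of \citet{LiptonMaMo04} meets this requirement using only two operations.
It adds a good to a bundle that nobody envies, and it lets agents who envy one another in a cycle trade their bundles.

The algorithm does not specify which good is added or which unenvied agent receives it, and these choices can have a large effect on welfare.
\citet{CelineSu26} called a rule for making them a \emph{heuristic}.
They evaluated heuristics by their \emph{strong price} \citep{BeiLuMa21}, the worst-case ratio between the optimal welfare and the welfare of an allocation that the heuristic may produce.
For $n$ agents with normalized additive utilities over $m$ goods, arbitrary choices lead to a strong utilitarian price of $n^2$ and an infinite strong egalitarian price.
Their main positive result is that greedily choosing both the agent and the good lowers the utilitarian price to between $n$ and $n+\sqrt{n/2}$.
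For $n\ge3$, only one of their heuristics has an egalitarian price that is finite for fixed $n$ and $m$.
That price is $m-n+1$, and the corresponding utilitarian price is again $n^2$.

They concluded with two questions.
Which prices are the best possible for polynomial-time heuristics?
And for $n\ge 3$, can a single heuristic improve on arbitrary choices in both objectives?
In this paper, we answer the second question affirmatively.
We answer the first up to a factor of $2+o(1)$ for utilitarian welfare and up to a factor of $1+o(1)$ for egalitarian welfare.

\subsection{Our results}
\label{subsec:results}

Except in Appendix~\ref{ap:subadditive}, utilities are normalized and additive.
All of our guarantees hold regardless of the order in which envy cycles are eliminated.
The model is described in Section~\ref{sec:prelim}, and the bounds are collected in Table~\ref{tab:summary}.

In Section~\ref{sec:limits}, we record the lower bounds that follow from known instances.
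Every heuristic has strong utilitarian price at least $\sqrt n/2$ and strong egalitarian price at least $n-1$.
Moreover, a finite egalitarian price forces the utilitarian price up to at least $n-1$.
There are thus two natural targets: a utilitarian price of order $\sqrt n$, or both prices close to $n$.

In Section~\ref{sec:layered}, we develop the tool with which we reach both targets.
We set aside a few matchings of valuable goods and compute a market equilibrium for the other goods.
We show that ECE can be steered so that each agent gets at least her equilibrium utility, with one of the reserved matchings making up for the loss from rounding the equilibrium.

Section~\ref{sec:util} contains our main result (Theorem~\ref{thm:util}), a polynomial-time heuristic whose strong utilitarian price is at most $\min\{n,\,1+\sqrt{n+1}\}$.
The previous upper bound was $n$ even for the \emph{best} allocation that ECE can produce \citep[Proposition~3.3]{CelineSu26}.
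On instances in which every good is worth $o(1/\sqrt n)$ to every agent, the same heuristic has price $(1/2+o(1))\sqrt n$, and this constant is optimal.

In Section~\ref{sec:egal}, we obtain a strong egalitarian price of at most $n+2\sqrt n$ in polynomial time, and of at most~$n$ without a time limit.
The latter bound also places the egalitarian price of EF1 between $n-1$ and~$n$; \citet{CelineDzKo23} had placed it between $n-1$ and $2n-1$.
In Section~\ref{sec:both}, we treat the two objectives together.
One polynomial-time heuristic has prices at most $n$ and $2n-1$, and another has both prices at most $n+O(n^{3/4})$.
Finally, in Appendix~\ref{ap:subadditive}, we show that without a time limit, a utilitarian price of $O(\sqrt n)$ is attainable even for normalized monotone subadditive utilities.

\begin{table}[t]
\centering
\caption{Strong prices for normalized additive utilities, $n\ge3$, and $m\ge n$.
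The first three rows are due to \citet{CelineSu26}.
All listed heuristics run in polynomial time.
The lower bounds refer to the worst case over~$m$.}
\begin{tabular}{|l|c|c|}
\hline
Heuristic & Utilitarian & Egalitarian \\ \hline\hline
Arbitrary choices & $n^2$ & $\infty$ \\ \hline
Greedy choice of agent and good & $n$ to $n+\sqrt{n/2}$ & $\infty$ \\ \hline
Max-min matching & $n^2$ & $m-n+1$ \\ \hline\hline
Theorem~\ref{thm:util} & $\le 1+\sqrt{n+1}$ & -- \\ \hline
Theorem~\ref{thm:egal}(b) & -- & $\le n+2\sqrt n$ \\ \hline
Theorem~\ref{thm:both} & $\le n$ & $\le 2n-1$ \\ \hline
Theorem~\ref{thm:both_tight} & $\le n+O(n^{3/4})$ & $\le n+O(n^{3/4})$ \\ \hline\hline
Any heuristic & $\ge\sqrt n/2$ & $\ge n-1$ \\ \hline
Any heuristic with finite egalitarian price & $\ge n-1$ & $\ge n-1$ \\ \hline
\end{tabular}
\label{tab:summary}
\end{table}

\subsection{Further related work}
\label{subsec:related}

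\citet{BeiLuMa21} proved that the utilitarian price of EF1 is $\Omega(\sqrt n)$, and \citet{BarmanBhSh20} gave a matching $O(\sqrt n)$ bound for subadditive utilities.
The algorithm behind the upper bound repeatedly returns bundles to the pool of unallocated goods, which ECE cannot do.
Since not every EF1 allocation can be produced by ECE \citep{CelineSu26}, that result does not give a bound for heuristics.
For divisible goods, the $O(\sqrt n)$ guarantee of the Nash welfare solution, which is the market equilibrium that we use, is due to \citet{BertsimasFaTr11}.
Other recent work on ECE concerns its running time \citep{Suksompong26} and its behavior with strategic agents \citep{AmanatidisBiRe26}.

Several of our ingredients come from earlier work.
Handing out the most valuable goods last is the device by which \citet[Lemma~3.4]{CelineSu26} simulated round-robin with ECE.
Repeated matchings were used to obtain EF1 by \citet{BrustleDiNa20} and \citet{GargKuKu20}.
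\citet{GargHuVe21} reserved a matching before solving a fractional problem on the other goods, and \citet{HosseiniPa26} appended reserved goods to bundles in order to obtain EF1.
Rounding along a forest is a standard technique \citep{BezakovaDa05,ColeGk18,BarmanKr19}.
The linear program in Section~\ref{sec:egal} is a compact relative of the configuration program of \citet{BansalSv06}.
The shifted matching weights in Theorem~\ref{thm:both} are those of \citet{ChaudhuryGaMe21}, who used them to combine fairness with an $O(n)$-approximation of egalitarian welfare; similar weights appear in the work of \citet{GargKuKu20}.

\section{Preliminaries}
\label{sec:prelim}

An instance has a set $N=\{1,\dots,n\}$ of $n\ge2$ agents, a set $M$ of $m$ goods, and a utility $u_i(g)\ge0$ for each agent $i$ and good $g$.
Utilities are \emph{additive}, so $u_i(S)=\sum_{g\in S}u_i(g)$, and \emph{normalized}, so $u_i(M)=1$.
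We likewise write $p(S)=\sum_{g\in S}p_g$ for any vector $p$ indexed by goods.
Statements about running time assume that utilities are rational numbers written in binary.

A \emph{partial allocation} is a tuple $(A_1,\dots,A_n)$ of disjoint sets of goods, and it is an \emph{allocation} if these sets cover $M$.
Agent $i$ \emph{envies} agent $j$ if $u_i(A_i)<u_i(A_j)$, and an \emph{envy cycle} is a directed cycle of this relation.
The partial allocation is \emph{EF1} if for all $i,j$ with $A_j\ne\emptyset$, some $g\in A_j$ satisfies $u_i(A_i)\ge u_i(A_j\setminus\{g\})$.

We use the version of ECE considered by \citet{CelineSu26}.
All bundles are initially empty.
In each of $m$ \emph{rounds}, an unallocated good is given to an unenvied agent.
Then, for as long as there is an envy cycle, each agent on some such cycle takes the bundle of the next agent on it.
No agent's utility ever decreases.
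A \emph{heuristic} is a function that maps the instance and the current partial allocation to the unenvied agent and the unallocated good for the next round.
It has no control over the choice of cycles.

When an execution of ECE is under discussion, $x_i$ denotes the final utility of agent $i$.
The \emph{utilitarian} and \emph{egalitarian welfare} of the outcome are $\UW=\sum_i x_i$ and $\EW=\min_i x_i$, and their maxima over all allocations are $\MUW$ and $\MEW$.
Note that $\MUW\le n$.
The \emph{strong utilitarian price} of a heuristic is the supremum of $\MUW/\UW$ over all instances with $n$ agents and all executions that follow the heuristic.
The \emph{strong egalitarian price} is the corresponding supremum of $\MEW/\EW$.
Here $0/0=1$, and $x/0=\infty$ for $x>0$.

Our heuristics make a plan before allocating any good.
For planning purposes, we add to $M$ a supply of $n(m+n+1)$ \emph{dummy goods} that are worth $0$ to everyone, enough for every construction below.
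Dummy goods are never actually allocated, and $m$ still denotes the number of real goods.
We let $H_i$ be a set of $n$ most valuable goods for agent $i$.
A \emph{matching} $\ell=(\ell_1,\dots,\ell_n)$ assigns distinct goods to the $n$ agents, and its \emph{weight} is $\sum_i u_i(\ell_i)$.
Ties in our constructions are broken in a fixed way.

We need three elementary facts.
The first is the usual invariant of ECE.

\begin{lemma}
\label{lem:last}
Let $(A_1,\dots,A_n)$ be the partial allocation after some round, and let $X$ consist of the good most recently added to each nonempty bundle.
Then $u_i(A_j\setminus X)\le u_i(A_i)$ for all $i,j$.
After the last round, $u_i(M\setminus H_i)\le u_i(M\setminus X)\le nx_i$ for all $i$.
\end{lemma}

\begin{proof}
Each bundle was unenvied just before it received its most recent good, and utilities have not decreased since.
The second statement follows by summing over $j$ and noting that $|X|\le n$.
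\end{proof}

Given thresholds $\theta_1,\dots,\theta_n\ge0$, call a pair $(i,g)$ \emph{admissible} if $u_i(g)\ge\theta_i$, and call a matching admissible if all of its pairs are.

\begin{lemma}
\label{lem:dual}
Let $\ell$ be an admissible matching of maximum weight $\mu$.
Then $u_i(\ell_i)\ge u_i(g)$ for every agent~$i$ and unmatched good $g$.
Moreover, there are numbers $y_i\in\mathbb{R}$ and $\pi_g\ge0$ such that
\begin{itemize}
\item $u_i(g)\le y_i+\pi_g$ for all admissible pairs, with equality if $g=\ell_i$;
\item $\pi_g=0$ for every unmatched good $g$, and hence $\sum_i y_i+\pi(M)=\mu$;
\item $y_i\ge0$ whenever $\theta_i=0$.
\end{itemize}
\end{lemma}

\begin{proof}
An agent who preferred an unmatched good could switch to it, increasing the weight.
The first two items are linear programming duality and complementary slackness for the assignment problem.
For the third, apply the first item to an unmatched dummy good.
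\end{proof}

\begin{lemma}
\label{lem:sqrt}
Let $X\subseteq M$, and suppose that $u_i(g)\le\beta_g+d_iq_g$ for all $i\in N$ and $g\in X$, where all $\beta_g,d_i,q_g$ are nonnegative.
Then every allocation $(W_1,\dots,W_n)$ satisfies
\[
\sum_{i} u_i(W_i\cap X)\le\beta(X)+\sqrt{q(X)\textstyle\sum_i d_i}.
\]
\end{lemma}

\begin{proof}
Since $u_i(W_i\cap X)\le1$, we have
\[
u_i(W_i\cap X)\le\beta(W_i\cap X)+\min\{1,\,d_i\,q(W_i\cap X)\}\le\beta(W_i\cap X)+\sqrt{d_i\,q(W_i\cap X)}.
\]
Now sum over $i$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Limits of heuristics}
\label{sec:limits}

We begin with the benchmarks against which our heuristics will be measured.
The underlying instances are not new.
Those for parts (a) and (c) follow constructions of \citet{BeiLuMa21}, and part (b) is due to \citet{CelineDzKo23}.

\begin{proposition}
\label{prop:lower}
The following statements hold for every heuristic.
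\begin{enumerate}[label=(\alph*)]
\item Its strong utilitarian price is at least $\sqrt n/2$.
For any $v>0$, this remains true on instances in which $u_i(g)\le v$ for all $i$ and $g$.
\item Its strong egalitarian price is at least $n-1$.
\item If its strong egalitarian price is finite, even just on instances with $m=n$, then its strong utilitarian price is at least $n-1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The claim is trivial for $n=2$, so let $n\ge3$ and $k=\lceil\sqrt n\rceil<n$.
Take $m$ to be a large multiple of $k$, and split the goods into $k$ equal blocks.
Agent $i\le k$ values each good of block $i$ at $k/m$, and the other agents value every good at $1/m$.
Thus $\MUW\ge k$.

Suppose that an EF1 allocation gives the first $k$ agents $r$ goods in total.
Each of them has at most one good more than any of the other $n-k$ agents.
Hence $r/k\le(m-r)/(n-k)+1$, which implies $r\le k(m+n)/n$.
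The utilitarian welfare is therefore at most
\[
\frac{rk}{m}+\frac{m-r}{m}\le 1+\frac{k(k-1)}{n}\left(1+\frac nm\right).
\]
Letting $m\to\infty$ shows that the price is at least $n/(n/k+k-1)\ge\sqrt n/2$.

(b) The worst-case ratio between $\MEW$ and the best egalitarian welfare of an EF1 allocation is at least $n-1$ \citep[Theorem~8 of the extended version]{CelineDzKo23}.
Every output of ECE is EF1.

(c) Take goods $g_1,\dots,g_n$ and a small $\epsilon>0$.
Let $u_1(g_1)=1$, and for $i\ge2$, let $u_i(g_{i-1})=1-\epsilon$ and $u_i(g_i)=\epsilon$.
The only allocation with positive egalitarian welfare gives $g_i$ to agent $i$ for every $i$, so the heuristic must produce it.
Then $\UW=1+(n-1)\epsilon$, whereas $\MUW\ge(n-1)(1-\epsilon)$.
Let $\epsilon\to0$.
\end{proof}

\section{Layered heuristics}
\label{sec:layered}

In this section, we describe a family of plans that ECE can always carry out.
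The later sections differ only in which plan they select.

\begin{definition}
A \emph{stack of depth $T\ge1$} is a sequence of matchings $\ell^1,\dots,\ell^T$, called \emph{layers}, whose sets of goods $L_1,\dots,L_T$ are disjoint and satisfy
\[
u_i(\ell_i^t)\ge u_i(g)\qquad\text{for all } i\in N,\ t\le T,\text{ and } g\in R_t:=M\setminus(L_1\cup\dots\cup L_t).
\]
\end{definition}

We also put $R_0=M$.
In a stack of depth $m$, we have $u_i(R_m)=0$ for all $i$, as otherwise agent $i$ would value $m+1$ goods positively.
Call a layer $\ell^t$ \emph{heaviest} if it has maximum weight among all matchings into $R_{t-1}$.
Such a layer meets the requirement of the definition.
By averaging over the $n$ cyclic reassignments of its goods, it also satisfies
\begin{equation}
\label{eq:average}
\sum_i u_i(\ell^t_i)\ge\frac1n\sum_i u_i(L_t).
\end{equation}

\begin{theorem}
\label{thm:stack}
Let a stack of depth $T$ be given, and let $\gamma_i=\max_{g\in R_T}u_i(g)$.
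One can compute in polynomial time numbers $\alpha_i\ge0$ for $i\in N$ and $p_g\ge0$ for $g\in R_T$ with
\begin{equation}
\label{eq:prices}
p(R_T)\le n\qquad\text{and}\qquad u_i(g)\le\alpha_ip_g\quad\text{for all } i\in N,\ g\in R_T,
\end{equation}
such that a polynomial-time heuristic guarantees every agent $i$ a final utility of
\begin{equation}
\label{eq:guarantee}
x_i\ \ge\ \sum_{t=1}^{T}u_i(\ell^t_i)+\max\{0,\,\alpha_i-\gamma_i\}\ \ge\ \sum_{t=1}^{T-1}u_i(\ell^t_i)+\alpha_i.
\end{equation}
\end{theorem}

We say that this heuristic \emph{carries out} the stack.
To prove Theorem~\ref{thm:stack}, we use two lemmas.
The danger in following a plan is that a cycle elimination may take a half-built bundle away from the agent for whom it was intended.
The first lemma gives conditions under which this cannot happen.

\begin{lemma}
\label{lem:steer}
Suppose that a round starts with the partial allocation $(S_1,\dots,S_n)$.
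Let $P_1,\dots,P_n$ be disjoint lists of unallocated goods, and let $J$ be the set of agents with nonempty lists.
Assume that for every choice of proper, possibly empty, prefixes $Q_j$ of $P_j$ for $j\in J$:
\begin{enumerate}[label=(\roman*)]
\item $u_i(S_i\cup P_i)\ge u_i(S_j\cup Q_j)$ for all $i\in N$ and $j\in J$;
\item the bundles $(S_j\cup Q_j)_{j\in J}$ create no envy cycle within $J$.
\end{enumerate}
Call an agent \emph{waiting} if her list contains an unallocated good.
Then, for as long as some agent is waiting, ECE can give an unenvied waiting agent the next good on her list.
When no agent is waiting any longer, each agent $i$ has utility at least $u_i(S_i\cup P_i)$.
\end{lemma}

\begin{proof}
We maintain the following invariant, which holds initially.
Each waiting agent $j$ holds $S_j\cup Q_j$, where $Q_j$ is the allocated prefix of her list, and each other agent $i$ has utility at least $u_i(S_i\cup P_i)$.

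Under the invariant, (i) implies that a waiting agent can be envied only by waiting agents, and (ii) implies that there is no envy cycle among the waiting agents.
This has two consequences.
First, if there is a waiting agent, then some waiting agent is unenvied.
Giving her the next good on her list preserves the invariant.
Second, no envy cycle contains a waiting agent.
Eliminating a cycle therefore only raises the utilities of agents who are not waiting, and also preserves the invariant.
\end{proof}

The second lemma provides bundles whose subsets never create an envy cycle.

\begin{lemma}
\label{lem:market}
In the setting of Theorem~\ref{thm:stack}, one can compute in polynomial time nonnegative $\alpha$ and $p$ satisfying \eqref{eq:prices}, together with disjoint sets $C_1,\dots,C_n\subseteq R_T$ of real goods, such that:
\begin{enumerate}[label=(\alph*)]
\item $u_i(C_j)\le\alpha_i\le u_i(C_i)+\gamma_i$ for all $i,j\in N$;
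\item no partial allocation $(Q_1,\dots,Q_n)$ with $Q_i\subseteq C_i$ for all $i$ has an envy cycle.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\alpha_i=0$ and $C_i=\emptyset$ for agents with $u_i(R_T)=0$, and set $p_g=0$ for goods that nobody values.
The other agents and the other goods of $R_T$, if any, form a linear Fisher market with unit budgets.
An exact equilibrium of such a market exists and can be computed in polynomial time \citep{DevanurPaSa08}.
It consists of prices $p_g>0$ and payments $\sigma_{ig}\ge0$ such that
\[
\sum_g\sigma_{ig}=1,\qquad \sum_i\sigma_{ig}=p_g,\qquad
\sigma_{ig}>0\ \Longrightarrow\ \frac{u_i(g)}{p_g}=\alpha_i:=\max_{g'}\frac{u_i(g')}{p_{g'}}.
\]
In particular, \eqref{eq:prices} holds.

Consider the bipartite graph of pairs with $\sigma_{ig}>0$.
If it has a cycle, alternately raise and lower the payments on the cycle by a common amount until one of them vanishes.
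This preserves the conditions above, so we may assume that the graph is a forest.
Root each tree at an agent, and let $K_i$ be the set of goods that are children of agent $i$.
Let $C_i$ be an inclusion-maximal subset of $K_i$ with $p(C_i)\le1$.
These sets are disjoint, and $u_i(C_j)\le\alpha_i\,p(C_j)\le\alpha_i$.

Each agent $i$ in the market has a neighbor $g$ with $p(C_i)+p_g\ge1$.
Indeed, if $C_i\ne K_i$, any $g\in K_i\setminus C_i$ will do.
If $C_i=K_i$, then $i$ spends her whole budget on $C_i$ and her parent, so we take $g$ to be her parent, or any neighbor if she is a root.
Multiplying by $\alpha_i$ gives $u_i(C_i)+u_i(g)\ge\alpha_i$, which completes (a).

For (b), if $i$ envies $j$, then $\alpha_i\,p(Q_i)=u_i(Q_i)<u_i(Q_j)\le\alpha_i\,p(Q_j)$.
Hence the price of the bundle strictly increases along every envy edge, and there can be no cycle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stack}]
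Take $\alpha$, $p$, and $C_1,\dots,C_n$ from Lemma~\ref{lem:market}.
We apply Lemma~\ref{lem:steer} in $T$ stages, one for each layer, going from layer $T$ back to layer $1$.
Dummy goods are deleted from all lists.

In the first stage, all $S_i$ are empty, and $P_i$ consists of the goods of $C_i$ followed by $\ell_i^T$.
Every proper prefix of $P_j$ is contained in $C_j$, so condition (ii) holds.
Condition (i) holds because
\[
u_i(P_i)=u_i(C_i)+u_i(\ell_i^T)\ge u_i(C_i)+\gamma_i\ge\alpha_i\ge u_i(C_j).
\]
After this stage, agent $i$ has utility at least $u_i(\ell^T_i)+u_i(C_i)\ge u_i(\ell^T_i)+\max\{0,\alpha_i-\gamma_i\}$.

In the stage for a layer $t<T$, the list $P_i$ consists of $\ell^t_i$ alone.
The partial allocation $(S_1,\dots,S_n)$ at the start of the stage has no envy cycle, which gives (ii).
It uses only goods in $R_t$, so Lemma~\ref{lem:last} gives $u_i(S_j)\le u_i(S_i)+u_i(\ell^t_i)$, which is (i).
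This stage therefore raises the utility of agent $i$ by at least $u_i(\ell^t_i)$.

Any remaining goods are then given to arbitrary unenvied agents.
This proves the first inequality in \eqref{eq:guarantee}, and the second follows from $u_i(\ell_i^T)\ge\gamma_i$.
The lists do not depend on the execution, and the set of unallocated goods determines both the current stage and the waiting agents.
The rule is thus a function of the instance and the current partial allocation, as required of a heuristic.
On partial allocations that never arise, it may be defined arbitrarily.
\end{proof}

\section{Heuristic for utilitarian welfare}
\label{sec:util}

We now come to our main result.
The \emph{matching-and-market heuristic} computes $m$ successive heaviest layers $\ell^1,\dots,\ell^m$.
For each $T\le m$, it applies Theorem~\ref{thm:stack} to the first $T$ layers and computes the sum $G_T$, over all agents, of the middle expression in \eqref{eq:guarantee}.
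It then carries out the stack for which $G_T$ is largest.
Consequently, $\UW\ge G_T$ for every $T\le m$.

\begin{theorem}
\label{thm:util}
For normalized additive utilities, the matching-and-market heuristic runs in polynomial time and has the following guarantees.
\begin{enumerate}[label=(\alph*)]
\item Its strong utilitarian price is at most $\min\{n,\,1+\sqrt{n+1}\}$.
\item On instances in which $u_i(g)\le v$ for all $i$ and $g$, its strong utilitarian price is at most
\[
\frac{T}{T-1}\left(\frac{\sqrt n}{2}+1+Tnv\right)
\]
for every integer $T\ge2$.
In particular, it is at most $(1/2+o(1))\sqrt n$ if $v=o(1/\sqrt n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The running time follows from Theorem~\ref{thm:stack}.
Let $\mu_t$ be the weight of $\ell^t$, so that $\mu_1\ge\dots\ge\mu_m$.
Since $R_m$ is worthless, \eqref{eq:average} gives $\UW\ge G_m\ge\sum_t\mu_t\ge1$.
Hence the price is at most $n$.

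For the other bound in (a), consider the stack of depth $1$, with its numbers $\alpha$, $p$, and $\gamma$.
Let $y$ and $\pi$ be given by Lemma~\ref{lem:dual} for $\ell^1$, with all thresholds equal to $0$.
Then $0\le\gamma_i\le y_i$.
We combine the matching duals and the market prices by setting
\[
z_i=\max\{y_i,\alpha_i\},\qquad
q_g=\begin{cases}1&\text{if } g\in L_1,\\ p_g&\text{if } g\in R_1.\end{cases}
\]
We have $q(M)\le2n$ and
\begin{equation}
\label{eq:certificate}
u_i(g)\le\pi_g+z_iq_g\qquad\text{for all } i\in N,\ g\in M.
\end{equation}
The same numbers bound the welfare from below:
\[
\UW\ge G_1\ge\sum_i\bigl(\pi_{\ell^1_i}+y_i+\max\{0,\alpha_i-y_i\}\bigr)=\pi(M)+\sum_i z_i.
\]

Summing \eqref{eq:certificate} over all goods gives $1\le\pi(M)+2nz_i$.
Thus every $z_i$ is at least
\[
z_0:=\frac{\max\{0,\,1-\pi(M)\}}{2n}.
\]
Let $a=\pi(M)+2nz_0\ge1$ and $b=2\sum_{i\in N}(z_i-z_0)\ge0$.
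The lower bound on the welfare implies $\UW\ge(a+b)/2$.
On the other hand, Lemma~\ref{lem:sqrt} with $X=M$, $\beta_g=\pi_g+z_0q_g$, and $d_i=z_i-z_0$ gives $\MUW\le a+\sqrt{nb}$.
Using $a\ge1$ and the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\MUW&\le\frac{a+b}{2}+\frac{a-b}{2}+\sqrt n\cdot\sqrt{ab}\\
&\le\frac{a+b}{2}+\sqrt{n+1}\cdot\sqrt{\frac{(a-b)^2}{4}+ab}
=\bigl(1+\sqrt{n+1}\bigr)\,\frac{a+b}{2}.
\end{align*}
This proves (a).

We turn to (b).
If $T>m$, then $\MUW\le mv\le Tnv$ and $\UW\ge1$, so the bound holds.
Otherwise, let $\alpha$ and $p$ now refer to the stack of depth $T$.
By \eqref{eq:prices}, the numbers $d_i=\alpha_i-u_i(R_T)/n$ are nonnegative.
Put $D=\sum_i d_i$ and $r=\frac1n\sum_i u_i(R_T)$.
By \eqref{eq:average}, we have $\mu_1+\dots+\mu_T\ge1-r$.
Since $\mu_T$ is the smallest of these weights, \eqref{eq:guarantee} yields
\[
\UW\ge G_T\ge\sum_{t=1}^{T-1}\mu_t+\sum_i\alpha_i\ge\Bigl(1-\frac1T\Bigr)(1-r)+r+D\ge\Bigl(1-\frac1T\Bigr)(1+D).
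\]
The $Tn$ goods in the layers contribute at most $Tnv$ to $\MUW$.
For $g\in R_T$, we have $u_i(g)\le p_g/n+d_ip_g$.
Lemma~\ref{lem:sqrt} with $X=R_T$ therefore gives
\[
\MUW\le Tnv+1+\sqrt{nD}\le\Bigl(Tnv+1+\frac{\sqrt n}{2}\Bigr)(1+D),
\]
and the stated bound follows.
If $v\sqrt n\to0$, let $T$ tend to infinity slowly enough that $Tv\sqrt n\to0$.
\end{proof}

By Proposition~\ref{prop:lower}(a), part (a) is within a factor of $2+o(1)$ of the best possible, and the constant $1/2$ in part (b) cannot be improved.

\section{Heuristic for egalitarian welfare}
\label{sec:egal}

We next show that the lower bound of $n-1$ on the egalitarian price is nearly attained.

\begin{theorem}
\label{thm:egal}
For normalized additive utilities, the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item Given any allocation $(W_1,\dots,W_n)$, a polynomial-time heuristic guarantees $x_i\ge u_i(W_i)/n$ for every agent $i$.
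Hence some heuristic, not necessarily efficient, has strong egalitarian price at most~$n$.
\item There is a polynomial-time heuristic with strong egalitarian price at most $n+2\sqrt n$.
\end{enumerate}
\end{theorem}

Maximizing egalitarian welfare is NP-hard, so for part (b) we cannot start from an optimal allocation.
Fortunately, it is enough to start from fractional bundles that overlap considerably.

\begin{definition}
For an integer $\kappa\ge1$, a \emph{$\kappa$-reference} consists of a matching $h$ and numbers $\phi_{ig}\in[0,1]$ such that $\sum_i\phi_{ig}\le\kappa$ for every good $g$, and $u_i(g)\le u_i(h_i)$ whenever $\phi_{ig}>0$.
Its \emph{value} for agent $i$ is $w_i=\sum_g\phi_{ig}u_i(g)$.
\end{definition}

The proof of Theorem~\ref{thm:egal} rests on the next two lemmas.
The first shows that overlap has only an additive cost, and the second finds a good reference.

\begin{lemma}
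\label{lem:priority}
Given a $\kappa$-reference and $T\le\max\{m,n\}$, any stack $\ell^1$ of depth $1$ can be extended in polynomial time to a stack of depth $T$ in which every agent $i$ with $u_i(\ell^1_i)\ge u_i(h_i)$ satisfies
\[
w_i\le(n+\kappa-1)\sum_{t=1}^T u_i(\ell^t_i)+u_i(R_T).
\]
\end{lemma}

\begin{proof}
Call $\sum_{g\in S}\phi_{ig}$ the \emph{$i$-mass} of a set $S$.
To construct layer $t\ge2$, let $s=(t-1)n$, and let $r_i$ be the $i$-mass of the $s$ goods in the earlier layers.
In nonincreasing order of $r_i$, each agent picks a most valuable good among those not yet picked.
This yields a stack.

Suppose that agent $i$ is the $k$-th to pick in layer $t$.
We claim that the goods picked before her turn, including those in earlier layers, have $i$-mass at most $s+\kappa-1$.
This mass is at most $r_i+k-1$.
If $k\le\kappa$, the claim follows from $r_i\le s$.
If $k>\kappa$, then $kr_i\le\sum_j r_j\le\kappa s$.
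Since $s\ge n\ge k$, it follows that
\[
r_i\le s-\frac sk(k-\kappa)\le s-(k-\kappa),
\]
and the claim holds again.

Now fix an agent $i$.
Starting from $0$, place the goods along the half-line in nonincreasing order of $u_i$, with good $g$ occupying a left-closed, right-open interval of length $\phi_{ig}$.
Let $f(\xi)$ be the utility of the good covering the point $\xi$, or $0$ if there is none.
Then $f$ is nonincreasing, $f(0)\le u_i(h_i)$, and $\int_0^\infty f=w_i$.
If goods of total $i$-mass at most $\xi$ are removed, a good of utility at least $f(\xi)$ remains.
The claim thus gives $u_i(\ell_i^t)\ge f((t-1)n+\kappa-1)$ for $t\ge2$.
If also $u_i(\ell^1_i)\ge u_i(h_i)$, then
\[
\int_0^{Tn}f\le(n+\kappa-1)f(0)+n\sum_{t=2}^Tf\bigl((t-1)n+\kappa-1\bigr)\le(n+\kappa-1)\sum_{t=1}^Tu_i(\ell^t_i).
\]
Finally, the layers have $i$-mass at most $Tn$, so they contribute at most $\int_0^{Tn}f$ to $w_i$.
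The other goods contribute at most $u_i(R_T)$.
\end{proof}

\begin{lemma}
\label{lem:reference}
One can compute in polynomial time a number $e\ge\MEW$ and a $\lceil2\sqrt n\rceil$-reference with $w_i\ge e$ for all $i$.
\end{lemma}

\begin{proof}
For each agent $i$, fix a total order $\preceq_i$ on the goods such that $g\preceq_i o$ implies $u_i(g)\le u_i(o)$.
We use nonnegative variables $a_{io}$ for $i\in N$ and $o\in M$, and $b_{iog}$ for $g\preceq_i o$.
In an integral solution, $a_{io}$ indicates that $o$ is the best good in the bundle of agent $i$, and $b_{iog}$ indicates that, in addition, this bundle contains $g$.
For a number $e$, consider the linear constraints
\begin{align*}
\textstyle\sum_o a_{io}&=1 &&\text{for all } i,\\
b_{iog}\le b_{ioo}&=a_{io} &&\text{for all } i,\ o,\text{ and } g\preceq_i o,\\
\textstyle\sum_{g\preceq_i o}u_i(g)\,b_{iog}&\ge e\,a_{io} &&\text{for all } i\text{ and } o,\\
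\textstyle\sum_i\sum_{o\succeq_i g}b_{iog}&\le1 &&\text{for all } g.
\end{align*}
Any matching gives a solution for $e=0$.
If $\MEW>0$, then an optimal allocation has nonempty bundles and gives a solution for $e=\MEW$.
Let $B$ be a common denominator of the utilities with polynomially many bits, so that $\MEW$ is a multiple of $1/B$.
By binary search, we find the largest feasible $e\in\{0,1/B,\dots,1\}$ and a corresponding solution.
Then $e\ge\MEW$.

Let $F_i(o)=\sum_{o'\preceq_i o}a_{io'}$, and call the pair $(i,o)$ \emph{light} if $F_i(o)<1/\sqrt n$.
The light pairs of each agent form an initial segment of her order, so their $a$-values sum to less than $1/\sqrt n$.
Over all agents, they sum to less than $\sqrt n$.
Since $\sum_i a_{io}=\sum_i b_{ioo}\le1$, the vector $a$ is a fractional matching, and hence a convex combination of matchings in its support.
One of these matchings has at most $\sqrt n$ light pairs.
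We find a matching $h$ in the support with this property by a minimum-cost matching computation, and define
\[
\phi_{ig}=\frac{1}{F_i(h_i)}\sum_{o:\ g\preceq_i o\preceq_i h_i}b_{iog}.
\]
The denominator is positive because $a_{ih_i}>0$.
The constraints give $\phi_{ig}\le1$ and $w_i\ge e$, and $\phi_{ig}>0$ implies $g\preceq_i h_i$.
Lastly, fix a good $g$.
The agents whose pair in $h$ is light contribute at most $\sqrt n$ to $\sum_i\phi_{ig}$.
The others contribute at most $\sqrt n\sum_i\sum_{o\succeq_i g}b_{iog}\le\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:egal}]
Given a $\kappa$-reference, let $\ell^1$ be an admissible matching of maximum weight for the thresholds $\theta_i=u_i(h_i)$.
It exists because $h$ is admissible, and it is a stack by Lemma~\ref{lem:dual}.
Extend it to depth $m$ using Lemma~\ref{lem:priority}, and carry out the resulting stack.
Since $u_i(R_m)=0$, we get $w_i\le(n+\kappa-1)x_i$ for all $i$.

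For (a), use the $1$-reference in which $(\phi_{ig})_{g\in M}$ is the indicator vector of $W_i$ and $h_i$ is a most valuable good of $W_i$ for agent $i$.
Agents with empty bundles are matched to distinct dummy goods.
For (b), use Lemma~\ref{lem:reference}, noting that $\lceil2\sqrt n\rceil-1\le2\sqrt n$.
\end{proof}

\section{Heuristics for both objectives}
\label{sec:both}

We now ask for both guarantees from a single heuristic.
We first give a simple construction with explicit bounds.
For every $n\ge2$, it improves on the prices $n^2$ and $\infty$ of arbitrary choices.

\begin{theorem}
\label{thm:both}
For normalized additive utilities, there is a polynomial-time heuristic with strong utilitarian price at most $n$ and strong egalitarian price at most $2n-1$.
\end{theorem}

\begin{proof}
Following \citet{ChaudhuryGaMe21}, define $\hat u_i(g)=u_i(g)+u_i(M\setminus H_i)/n$.
Let $\tau$ be the maximum of $\min_i\hat u_i(\ell_i)$ over all matchings $\ell$.
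Among the matchings attaining $\tau$, let $\ell^1$ have maximum weight; equivalently, it maximizes the sum of the numbers $s_i:=\hat u_i(\ell^1_i)$.
Both $\tau$ and $\ell^1$ can be found in polynomial time, and $\ell^1$ is a stack by Lemma~\ref{lem:dual}.
Extend it by heaviest layers to depth $m$, and carry out this stack.

We first bound the egalitarian price.
Let $(W_1,\dots,W_n)$ attain $\MEW$, which we may assume is positive, and let $h_i$ be a most valuable good of $W_i$ for agent $i$.
Since $|H_i|=n$, we have $u_i(W_i)\le n\hat u_i(h_i)$, and so $\MEW\le n\tau$.
Furthermore,
\[
u_i(M\setminus H_i)\le u_i(R_1)=\sum_{t=2}^m u_i(L_t)\le\sum_{t=2}^m\bigl(u_i(\ell^t_i)+(n-1)\,u_i(\ell^{t-1}_i)\bigr).
\]
Hence $n\tau\le ns_i\le(2n-1)\sum_{t}u_i(\ell^t_i)\le(2n-1)x_i$ for every $i$.

For the utilitarian price, it suffices to show that $\UW\ge1$.
Applying \eqref{eq:average} to layers $2,\dots,m$ gives
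\[
\UW\ge\sum_i u_i(\ell^1_i)+\frac1n\sum_i u_i(R_1)\ge\sum_i s_i.
\]
Put $c_g=s_j$ if $g=\ell^1_j$, and $c_g=\tau$ if $g\in R_1$.
We claim that some agent $i$ satisfies $\hat u_i(g)\le c_g$ for all~$g$.
Since $s_1,\dots,s_n$ are the $n$ largest entries of $c$, the claim implies
\[
1=\sum_{g\in H_i}\hat u_i(g)\le c(H_i)\le\sum_j s_j\le\UW.
\]

Suppose that the claim is false.
Then each agent $i$ can point to a good $g$ with $\hat u_i(g)>c_g$.
Start from an agent $j$ with $s_j=\tau$, and repeatedly move to the agent matched in $\ell^1$ to the good being pointed at.
We either enter a cycle or complete a path that ends at a good of $R_1$.
Reassign to each agent on this cycle or path the good to which she points.
The result is a matching in which every new pair has $\hat u$-value greater than $\tau$.
Each good that changes hands has a larger $\hat u$-value for its new agent than for its old one.
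In the case of a path, the value $s_j=\tau$ of the released good is also replaced by a value greater than $\tau$.
In both cases the sum of the $\hat u$-values strictly increases, contradicting the choice of $\ell^1$.
\end{proof}

For large $n$, we can remove the factor of $2$ from the egalitarian price while changing the utilitarian price only by a lower-order term.
By Proposition~\ref{prop:lower}(b) and (c), both leading constants in the next theorem are optimal.

\begin{theorem}
\label{thm:both_tight}
For normalized additive utilities, there is a polynomial-time heuristic whose strong utilitarian and egalitarian prices are both at most $n+O(n^{3/4})$.
\end{theorem}

\begin{proof}
Take $e$, $h$, and $\phi$ from Lemma~\ref{lem:reference}, and set
\[
\kappa=\lceil2\sqrt n\rceil,\qquad T=\lceil n^{1/4}\rceil,\qquad
\lambda=(n+\kappa-1)\Bigl(1+\frac1T\Bigr),\qquad \tau=\frac e\lambda.
\]
Note that $n\le\lambda\le n+O(n^{3/4})$.
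Define the thresholds
\[
\theta_i=\begin{cases}0&\text{if } u_i(M\setminus H_i)\ge n\tau,\\ \min\{\tau,\,u_i(h_i)\}&\text{otherwise.}\end{cases}
\]
The matching $h$ is admissible.
Let $\ell^1$ be an admissible matching of maximum weight $\mu$.
Extend it to depth $T$ using Lemma~\ref{lem:priority}, and carry out this stack, with $\alpha$ and $p$ as in Theorem~\ref{thm:stack}.

We first show that $x_i\ge\tau$ for every $i$, so that the strong egalitarian price is at most $\lambda$.
If $u_i(M\setminus H_i)\ge n\tau$, this follows from Lemma~\ref{lem:last}.
If $u_i(\ell^1_i)\ge\tau$, it follows from \eqref{eq:guarantee}.
In the remaining case, $u_i(\ell^1_i)\ge u_i(h_i)$.
Lemma~\ref{lem:priority}, the bound $u_i(R_T)\le n\alpha_i$ from \eqref{eq:prices}, and \eqref{eq:guarantee} then give
\[
e\le(n+\kappa-1)\Bigl(\sum_{t=1}^Tu_i(\ell^t_i)+\alpha_i\Bigr)\le(n+\kappa-1)\bigl(x_i+u_i(\ell^T_i)\bigr)\le\lambda x_i.
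\]
The last step uses $u_i(\ell^T_i)\le x_i/T$, which holds because $u_i(\ell^t_i)$ is nonincreasing in $t$.

We now know that $\UW\ge n\tau$ and $\UW\ge\mu$.
To bound the utilitarian price, take $y$ and $\pi$ from Lemma~\ref{lem:dual} for $\ell^1$.
There are two cases.

\underline{Case 1}: $y_i\ge0$ for all $i$.
Then $\pi(M)$ and $\sum_i y_i$ are each at most $\mu$.
An inadmissible pair has utility less than $\tau$, so $u_i(g)\le\pi_g+\tau+y_i$ for all $i$ and $g$.
Let $X$ be the set from Lemma~\ref{lem:last} after the last round.
For every $i$,
\[
1=u_i(M\setminus X)+u_i(X)\le nx_i+\pi(M)+n\tau+ny_i.
\]
Averaging over $i$ gives $1\le\UW+\mu+n\tau\le3\,\UW$.
The goods outside $X$ contribute at most $\sum_i nx_i$ to $\MUW$.
Applying Lemma~\ref{lem:sqrt} to $X$ with $\beta_g=\pi_g+\tau$, $d_i=y_i$, and $q_g=1$, we get
\[
\MUW\le n\,\UW+\pi(M)+n\tau+\sqrt{n\,\UW}\le\bigl(n+2+\sqrt{3n}\bigr)\UW.
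\]

\underline{Case 2}: $y_i<0$ for some $i$.
Choose $i$ with the smallest $y_i$.
By Lemma~\ref{lem:dual}, we have $\theta_i>0$, and hence $u_i(M\setminus H_i)<n\tau$.
If $(i,g)$ is admissible, then $\pi_g\ge u_i(g)-y_i>0$.
Thus $g=\ell^1_j$ for some $j$, and $u_i(g)\le y_j+\pi_g=u_j(\ell^1_j)$.
The goods admissible for $i$ are therefore worth at most $\mu$ to her in total, and each other good is worth less than $\tau$.
It follows that
\begin{equation}
\label{eq:case2}
1=u_i(H_i)+u_i(M\setminus H_i)\le\mu+2n\tau\le\UW+2e.
\end{equation}

It remains to show that $e$ is small compared with $\UW$, and this is where the market is needed.
Let $q_g=1$ for $g\notin R_T$ and $q_g=p_g$ for $g\in R_T$, so that $q(M)\le(T+1)n$.
Let $z_j=u_j(h_j)+\alpha_j$.
Since $h$ is admissible and $\alpha_j\le x_j$, we have $\sum_j z_j\le\mu+\UW\le2\,\UW$.
Whenever $\phi_{jg}>0$, we have $u_j(g)\le z_jq_g$, and so $e\le w_j\le z_j\sum_g\phi_{jg}q_g$.
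Taking square roots, summing over $j$, and applying the Cauchy--Schwarz inequality gives
\[
n^2e\le\Bigl(\sum_j z_j\Bigr)\Bigl(\sum_j\sum_g\phi_{jg}q_g\Bigr)\le2\,\UW\cdot\kappa(T+1)n.
\]
Together with \eqref{eq:case2}, this yields $\MUW\le n\le\bigl(n+4\kappa(T+1)\bigr)\UW$.

In both cases, $\MUW/\UW\le n+O(n^{3/4})$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For normalized additive utilities, we have determined up to constant factors which pairs of strong prices an ECE heuristic can achieve.
The best utilitarian price is $\Theta(\sqrt n)$.
If the egalitarian price is required to be finite, then both prices are at least $n-1$, and both can be made $(1+o(1))n$ at once.
Polynomial time suffices in each case.

We have not determined the leading constant of the best utilitarian price on general instances, which lies between $1/2$ and $1$.
By Theorem~\ref{thm:util}(b), a lower bound with a constant above $1/2$ would require goods of value $\Omega(1/\sqrt n)$.
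It would also be interesting to know whether a polynomial-time heuristic can have both prices at most $n+O(1)$, and how our heuristics compare with the greedy ones on typical instances.

\appendix

\section{Beyond additive utilities}
\label{ap:subadditive}

In this appendix, each $u_i$ is monotone, has $u_i(\emptyset)=0$ and $u_i(M)=1$, and is \emph{subadditive}, meaning that $u_i(S\cup S')\le u_i(S)+u_i(S')$ for all sets $S,S'$.
Dummy goods have zero marginal utility.
For this class, \citet{CelineSu26} obtained a utilitarian price of $O(n)$.
Our market argument needs additivity, but a load-balancing rule still achieves the order $\sqrt n$.
Like \citet{BarmanBhSh20}, we limit the number of bundles that meet each part of a given allocation.
Here we do so without ever taking a good back.

\begin{theorem}
\label{thm:subadditive}
Let utilities be normalized, monotone, and subadditive.
Given an allocation $(W_1,\dots,W_n)$, a heuristic using polynomial time and value queries guarantees $\sum_i u_i(W_i)\le(6\sqrt n+3)\,\UW$.
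Hence some heuristic, not necessarily efficient, has strong utilitarian price at most $6\sqrt n+3$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:dual} and~\ref{lem:sqrt} remain valid with $u_i(g)=u_i(\{g\})$.
So does Lemma~\ref{lem:last}, apart from the inequality involving $H_i$.

Let $\ell$ be a matching of maximum weight $\mu$, let $L$ be its set of goods, and take $y,\pi\ge0$ from Lemma~\ref{lem:dual}.
The heuristic first gives $\ell_i$ to each agent $i$, skipping dummy goods.
This is possible because an agent with an empty bundle is unenvied and thus lies on no envy cycle.
Hence $x_i\ge u_i(\ell_i)$ and $\UW\ge\mu$.
However the execution continues, Lemma~\ref{lem:last} gives $1\le nx_i+ny_i+\pi(M)$ for each $i$.
Averaging, we get $1\le\UW+\mu$, and so $\UW\ge1/2$.
Lemma~\ref{lem:sqrt} now yields
\begin{equation}
\label{eq:sub1}
\sum_i u_i(W_i\cap L)\le\pi(M)+\sqrt{n\textstyle\sum_i y_i}\le\bigl(1+\sqrt{2n}\bigr)\UW.
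\end{equation}

Call the sets $V_i=W_i\setminus L$ \emph{regions}, and call a region \emph{open} while it contains an unallocated good.
In each later round, the heuristic chooses any unenvied agent.
If her bundle meets an open region, she receives a good from that region.
Otherwise, she receives a good from an open region that is met by the fewest bundles.
By induction, each bundle meets at most one open region at any time.

Renumber the agents so that the regions close in the order $V_n,\dots,V_1$, with the empty regions closing first.
Whenever a bundle receives its first good from $V_k$, at least $k$ regions are open.
At that moment, at most $\lfloor(n-1)/k\rfloor$ other bundles meet $V_k$.
Therefore, at most $\lceil n/k\rceil$ final bundles meet $V_k$.
The last good of any such bundle lies outside $L$, and so is worth at most $u_k(\ell_k)\le x_k$ to agent $k$.
By Lemma~\ref{lem:last}, the whole bundle is worth at most $2x_k$ to her.
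Thus $u_k(V_k)\le2\lceil n/k\rceil x_k$.
Using this bound for $k>\sqrt n$, and $u_k(V_k)\le1\le2\,\UW$ for $k\le\sqrt n$, we obtain
\begin{equation}
\label{eq:sub2}
\sum_k u_k(V_k)\le2\sqrt n\,\UW+2(\sqrt n+1)\,\UW.
\end{equation}
Adding \eqref{eq:sub1} and \eqref{eq:sub2} and using subadditivity completes the proof.
\end{proof}

\end{document}
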